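# Finite-sample predictive distributions under regular fixed designs: pair effects are the only barrier to oracle prediction with sub-Gaussian errors

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study prediction in a fixed-design linear model with an intercept, where the number of covariates $p<n$ may be proportional to $n$. We construct upper and lower predictive distributions that are valid for every sample size, design, new covariate and exchangeable error law. We then determine when they converge to the least squares oracle that knows the error law. Suppose the errors are iid, continuous and sub-Gaussian, and the design is regular, meaning that a vanishing fraction of leverages approach one. The oracle is attained if the model stays away from containing an effect for each pair in some matching of the subjects. It is also attained if the error law is determined by the modulus of its characteristic function. If both conditions fail, no valid method attains the oracle after an asymptotically negligible change of the design. When all leverages are bounded away from one, the procedure can also be made valid for exchangeable data under a wrong model, at no asymptotic cost. It runs in polynomial time, but its constants are too large for practical use.

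**Keywords:** Predictive distribution; Fixed design; Homeostasis; Exchangeability; Phase retrieval

## 1. Introduction

Consider $n$ observed subjects $(\mathbf x_i,y_i)$, $\mathbf x_i\in\mathbb R^p$, and a new subject whose covariate $\mathbf x_{new}$ is known and whose response $y_{new}$ is to be predicted. Conformal prediction [11,18,19] rests on the condition that

$$(\mathbf x_1,y_1),\dots,(\mathbf x_n,y_n),(\mathbf x_{new},y_{new})\ \text{ are exchangeable.}\tag{1}$$

Under (1) it is valid whatever model is fitted, a property that Xie and Zheng [21] call *homeostasis*. The guarantee is an average over $\mathbf x_{new}$, and it cannot usefully be made conditional without further assumptions [1]. Classical regression supplies such an assumption:

$$y_i=\mathbf x_i^T\beta+\epsilon_i\quad(i=1,\dots,n,new),\qquad\text{with fixed covariates and exchangeable errors.}\tag{2}$$

By conditioning, (2) also covers random covariates that are independent of the errors, under any covariate shift.

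Xie and Zheng asked what survives when (1) is replaced by (2). For iid continuous errors and a consistent least squares fit, they showed that the split and jackknife-plus guarantees hold in the limit. This leaves open whether one can have under (2) what conformal prediction offers under (1), namely finite-sample validity that does not depend on an accurate fit, and what it costs in efficiency.

When $p$ is proportional to $n$, each residual is a mixture of several errors, and the prediction error is a different mixture. Ranking one among the others no longer calibrates it. The error law must be recovered from the residuals, with a guarantee that holds over all error laws.

One obstacle is classical. In the paired model of Neyman and Scott [14], the residuals are differences of two errors, which cannot distinguish a law from its mirror image. We show that, for regular designs and continuous sub-Gaussian errors, pairing is the only obstacle. A single procedure is valid in finite samples (Theorem 1) and attains the oracle on all such designs that stay away from being paired, however close $p/n$ is to one (Theorem 2). On paired designs it attains the best possible bounds for the average individual (Theorem 3). This gives a necessary and sufficient condition on the design and the error law together, up to negligible changes of the design (Theorem 4).

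The closest finite-sample results are tests of a regression coefficient under exchangeable errors. These yield prediction sets when applied to the indicator of the new subject. The test of Lei and Bickel [12] needs $n$ of order at least $p/\alpha$, and that of Wen, Wang and Wang [20] needs $p<n/2$. Guan's test [7] has level $2\alpha$, and the factor two is sharp for its group version [13]. To our knowledge none has been shown to give oracle prediction when $p$ is proportional to $n$. The results of Steinberger and Leeb [16] cover this regime, but average over a random $\mathbf x_{new}$. So does the finite-sample guarantee of leverage-weighted conformal prediction [6]. Bickel and Freedman [3] showed that resampling residuals fails in this regime, and El Karoui and Purdom [5] proposed a deconvolution correction that relies on a Gaussian or elliptical design.

Several ingredients are borrowed. Identifying a law from linear forms, by characteristic functions or cumulants, is an old subject [9,10,17], as is recovering it from the modulus of its characteristic function [4,15]. We also use Hájek's coupling [8], a minimum distance device like that of Yatracos [22], and the maximization over a confidence set of Berger and Boos [2]. The main new ingredient is an inverse theorem for projection matrices (Lemma 2). It says that if the entries of almost every row cancel in sign, then the model almost contains pair effects.

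Section 2 constructs the predictive distributions. Section 3 locates the boundary of oracle prediction and restores homeostasis. Section 4 gives examples, and Section 5 concludes. Proofs are in the Appendix.

## 2. Predictive distributions under a fixed design

### 2.1. Validity and the oracle

Every covariate vector has first coordinate 1, and the design matrix $\mathbf X$ has rank $p<n$. Let $\mathbf Y$ be the vector of observed responses and $\hat y$ the least squares prediction. Put $N=n+1$ and

$$P=I-\mathbf X(\mathbf X^T\mathbf X)^{-1}\mathbf X^T,\qquad r=P\mathbf Y,\qquad w=\big(-\mathbf X(\mathbf X^T\mathbf X)^{-1}\mathbf x_{new},\,1\big)\in\mathbb R^N .$$

In expressions with $N$ coordinates, $P$ and $r$ are padded with zeros. Under (2),

$$r=P\epsilon,\qquad y_{new}-\hat y=w^T\epsilon,\qquad P\mathbf 1=0,\qquad w^T\mathbf 1=0.$$

We use upper and lower predictive distributions in essentially the sense of [21].

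**Definition 1.** A *box* is a pair of nondecreasing functions $Q^+\le Q^-$ from $\mathbb R$ to $[0,1]$, computed from the observed data and $\mathbf x_{new}$, possibly with randomization. It is *valid* if, for all $\alpha\in(0,1)$,

$$\mathbb P\{Q^-(y_{new})\le\alpha\}\le\alpha\quad\text{and}\quad \mathbb P\{Q^+(y_{new})\ge1-\alpha\}\le\alpha .$$

For a valid box, the interval $\{y:Q^-(y)>\alpha/2,\ Q^+(y)<1-\alpha/2\}$ has coverage at least $1-\alpha$.

For a law $G$, let $\xi$ have iid coordinates from $G$, independent of the data, and put

$$\Gamma_G(y)=\mathbb P_\xi(w^T\xi\le y-\hat y).$$

If the errors are iid from $F$, then $\Gamma_F$ is the least squares predictive distribution of an oracle who knows $F$. We take $F$ to be centered, since the intercept absorbs its mean. Asymptotic statements refer to a fixed $F$ and a sequence of designs with $n\to\infty$.

**Definition 2.** A box *attains the oracle at $F$* if, under iid errors from $F$, we have $\sup_y|Q^\pm(y)-\Gamma_F(y)|\to0$ in probability for all sequences of $\beta$ and $\mathbf x_{new}$.

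**Remark.** Suppose $F$ is continuous with finite variance and $\mathbf x_{new}$ has vanishing leverage, as the average individual $\bar{\mathbf x}$ does. Then $\Gamma_F$ approaches the true distribution function of $y_{new}$. Our negative results use $\bar{\mathbf x}$, so they do not depend on the choice of least squares.

### 2.2. A valid box

We form a confidence set for the standardized error law and take the envelope of the resulting predictive distributions.

Let $K=\max\{2,\lfloor(\log N)^{1/3}\rfloor\}$. Let $\mathcal G$ be the set of laws on $K^{-1}\mathbb Z\cap[-K,K]$ whose masses are multiples of $K^{-4}$. Then $|\mathcal G|\le(K^4+1)^{2K^2+1}=N^{o(1)}$. Put

$$\kappa=\frac{n-p}{N},\qquad \lambda=\Big(\frac{\kappa^2}{100K^3|\mathcal G|}\Big)^2,\qquad \eta=\frac{\#\{i\le N:P_{ii}<1/K\}}{N}+\frac{K^2}{(N-2)\lambda^2}+\frac1K .$$

Fix a dense sequence $t_1,t_2,\dots$ in $\mathbb R$ with $|t_k|\le k$. Write $\varphi_G$ for the characteristic function of $G$, and define

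$$\Phi(G)_{ik}=\prod_j\varphi_G(P_{ij}t_k),\qquad \langle A,B\rangle=\frac1N\sum_{i\le N}\sum_{k\le K}2^{-k}A_{ik}\overline{B_{ik}} .$$

Thus $\Phi(G)$ lists the characteristic functions that the residuals would have under $G$. The *trivial box* is $Q^-\equiv1$, $Q^+\equiv0$.

**Step 1 (outliers).** If $\|r\|_\infty\ge\lambda\|r\|/(2K)$, return the trivial box.

**Step 2 (confidence set).** Put $\hat\sigma^2=\|r\|^2/(n-p)$, $z=r/\hat\sigma$, $Z_{ik}=e^{\mathrm it_kz_i}$, and

$$T(z)=\Big\{\frac1N\sum_i(|z_i|-\kappa K)_+^2\Big\}^{1/2},\qquad \rho=\frac{T(z)}\kappa+\frac5K .$$

Define

$$\mathcal C=\Big\{G\in\mathcal G:\ |\mathrm{sd}(G)-1|\le\rho,\ \ \max_{G'\in\mathcal G}|\langle Z-\Phi(G),\Phi(G')\rangle|\le3\rho\Big\}.$$

If $\mathcal C$ is empty, return the trivial box.

**Step 3 (envelope).** Put $u=w/\|w\|$, $h=(2\rho)^{2/3}$ and $t(y)=(y-\hat y)/(\hat\sigma\|w\|)$. Let $S_G$ be the distribution function of $\sum_j\lfloor NKu_j\xi_j\rfloor/(NK)$, with $\xi_j$ iid from $G$. Return

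$$
\begin{aligned}
Q^-(y)&=\min\Big\{1,\ \max_{G\in\mathcal C}S_G(t(y)+h)+h+\eta\Big\},\\
Q^+(y)&=\max\Big\{0,\ \min_{G\in\mathcal C}S_G(t(y)-h)-h-\eta\Big\}.
\end{aligned}\tag{3}
$$

**Theorem 1.** *Under (2), the box (3) is valid for every $n>p$, every design, every $\mathbf x_{new}$ and $\beta$, and every exchangeable law of the errors.*

No moment or leverage condition is needed. Each $S_G$ is obtained by $N$ convolutions on a grid of polynomial size, so (3) takes polynomially many arithmetic operations and evaluations of elementary functions. With the constants above, however, the box is trivial at any realistic sample size. Its purpose is to establish what is possible.

## 3. Oracle prediction and its boundary

**Definition 3.** A sequence of designs is *regular* if

$$\lim_{\delta\downarrow0}\limsup_n \frac1n\#\{i\le n:P_{ii}<\delta\}=0.$$

The *pairing distance* of a design is

$$\Delta=\min_\tau\frac1n\sum_{j=1}^n\|P(e_j+e_{\tau(j)})\|^2 ,$$

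where $e_j$ is the $j$th coordinate vector and $\tau$ ranges over the involutions of $\{1,\dots,n\}$, with fixed points allowed.

Regularity holds if $p/n\to0$, or if the leverages $1-P_{ii}$ are bounded away from one. The term $\|P(e_i+e_j)\|^2$ is the residual sum of squares from regressing the indicator of a pair on $\mathbf X$. So $\Delta=0$ means that the subjects can be split into pairs and singletons, each with its own effect in the model.

Two bounds are useful:

$$\Delta\ge2-\frac{4p}n,\qquad \Delta\ge2\Big(1-\frac pn\Big)-2\max_{i\ne j}|P_{ij}| .\tag{4}$$

For the first, let $\Pi$ be the permutation matrix of $\tau$. Then $B=(I+\Pi)/2$ is a projection of rank at least $n/2$, and the sum defining $\Delta$ equals $4\operatorname{tr}(PB)\ge4(n/2-p)$. The second follows by expanding the squares.

**Definition 4.** For a centered law $F$ with finite variance, $\mathcal O(F)$ is the set of centered laws $G$ with $|\varphi_G|=|\varphi_F|$. We call $F$ *rigid* if $\mathcal O(F)=\{F\}$.

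Equivalently, $\mathcal O(F)$ consists of the centered laws that give $\epsilon_1-\epsilon_2$ the same distribution as $F$ does. Normal laws are rigid by Cramér's decomposition theorem. No asymmetric law is rigid.

### 3.1. When the oracle is attained

**Theorem 2.** *Suppose the designs are regular and the errors are iid from a continuous sub-Gaussian law $F$.*

*(a) Uniformly in $y$, $\mathbf x_{new}$ and $\beta$, the box (3) satisfies*

$$\inf_{G\in\mathcal O(F)}\Gamma_G(y)-o_p(1)\ \le\ Q^+(y)\ \le\ Q^-(y)\ \le\ \sup_{G\in\mathcal O(F)}\Gamma_G(y)+o_p(1).$$

*In particular, it attains the oracle if $F$ is rigid.*

*(b) If $\liminf\Delta>0$, it attains the oracle whether or not $F$ is rigid.*

The idea is that the $k$th cumulant of $r_i$ is that of $F$ multiplied by $\sum_jP_{ij}^k$. Even cumulants are therefore always visible. Odd cumulants of all large orders are visible unless the non-negligible entries of row $i$ cancel in sign. Lemma 2 shows that such cancellation in almost every row forces $\Delta\to0$. Sub-Gaussian tails then determine the finitely many cumulants that remain.

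For heavier tails we have the following result.

**Proposition 1.** *Suppose the designs are regular and $\limsup p/n<1/2$. Let $F$ be continuous with a finite moment of some order above two, and suppose $\varphi_F$ vanishes on no interval. Then the box (3) attains the oracle at $F$.*

### 3.2. When it cannot be attained

**Theorem 3.** *Let $F$ and $G$ be continuous centered laws with finite variance. Suppose that, for infinitely many $n$, the residual vector has the same law under iid errors from $F$ as from $G$. This holds if $\Delta=0$ for infinitely many $n$ and $G\in\mathcal O(F)$.*

*Take $\mathbf x_{new}=\bar{\mathbf x}$ and any box that is valid under (2) for all iid errors. Let $t\in\mathbb R$ and $c\in(0,1)$.*

*(a) If $c<G(t)$, then $\inf_\beta\mathbb P_F\{Q^-(\bar y+t)\le c\}$ does not tend to one.*

*(b) If $c>G(t)$, then $\inf_\beta\mathbb P_F\{Q^+(\bar y+t)\ge c\}$ does not tend to one.*

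*In particular, if $G\ne F$, the box does not attain the oracle at $F$.*

Thus, on paired designs and for the average individual, neither bound in Theorem 2(a) can be improved by a fixed amount at any point.

Call two sequences of designs *equivalent* if their residual projections satisfy $\|P-P'\|_{\rm Fr}^2=o(n)$, where $\|\cdot\|_{\rm Fr}$ is the Frobenius norm. For instance, adding $o(n)$ covariates gives an equivalent sequence.

**Theorem 4.** *For a regular sequence of designs and a continuous sub-Gaussian law $F$, the following are equivalent.*

*(i) Along every equivalent sequence of designs, some box that is valid for all iid errors attains the oracle at $F$.*

*(ii) Along every equivalent sequence of designs, the box (3) attains the oracle at $F$.*

*(iii) Either $\liminf\Delta>0$ or $F$ is rigid.*

### 3.3. Restoring homeostasis

The box (3) relies on the linear model. A small conformal calibration protects it against a wrong model under (1).

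Choose a uniformly random set $I$ of $m=\lfloor n^{1/4}\rfloor$ observed subjects. Let $V(\mathbf x,y)$ be the value $Q^-(y)$ computed from the other $n-m$ subjects with target $\mathbf x$, and put $V_i=V(\mathbf x_i,y_i)$. Whenever a design is rank deficient or has no residual degrees of freedom, use the trivial box for it. Define

$$
\begin{aligned}
\tilde Q^-(y)&=\max\Big\{Q^-(y),\ \frac{1+\#\{i\in I:V_i\le V(\mathbf x_{new},y)\}}{m+1}\Big\},\\
\tilde Q^+(y)&=\min\Big\{Q^+(y),\ \frac{\#\{i\in I:V_i<V(\mathbf x_{new},y)\}}{m+1}\Big\}.
\end{aligned}\tag{5}
$$

**Proposition 2.** *The box (5) is valid at every sample size if either (1) or (2) holds. If the leverages are bounded away from one, it attains the oracle in every case in which Theorem 2 or Proposition 1 states that (3) does.*

Table 1 collects the results.

**Table 1.** Validity and efficiency. In the last four rows the model is correct, the designs are regular and $F$ is continuous.

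| Setting | Finite-sample validity | Oracle attained |
|---|---|---|
| Condition (1), wrong model | Yes, by (5) | Not defined |
| $\liminf\Delta>0$, $F$ sub-Gaussian | Yes | Yes |
| Any $\Delta$, $F$ sub-Gaussian and rigid | Yes | Yes |
| $\Delta=0$, $F$ not rigid | Yes | By no valid box |
| $\limsup p/n<1/2$, $F$ as in Proposition 1 | Yes | Yes |

## 4. Examples

**Example 1** *(Dimension does not decide).* A two-period panel with individual effects has $\Delta=0$, already at $p=n/2$. By Theorem 3, no valid box attains the oracle at a continuous asymmetric law with finite variance.

Now take many $3\times\dots\times3$ tables with $d$ factors. Give each table its own effects of all orders except the top interaction. Then $P$ has diagonal blocks $(I-\frac13\mathbf 1\mathbf 1^T)^{\otimes d}$, and $p/n=1-(2/3)^d$ is as close to one as we like. The diagonal entries equal $(2/3)^d$ and the others are at most half as large, so (4) gives $\Delta\ge(2/3)^d$. The oracle is attained at every continuous sub-Gaussian law. By (4), the same holds for any regular sequence with $\max_{i\neq j}|P_{ij}|\to0$.

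**Example 2** *(Exponential tails are not enough).* Split the subjects into blocks of five. In each block let the residual space be spanned by $b=(1,5,-7,-8,9)$. Here $\sum b_j=\sum b_j^3=0$. The designs are regular, and $\Delta\ge1/220$ because $\|b\|^2=220$ and $|b_i+b_j|\ge1$.

Let $\ell(x)=e^{-|x|}/2$, and let $f_\theta$ be the real function with Fourier transform $e^{-t^2/2+\mathrm i\theta t^3}$. Moving the inversion integral to the lines $\operatorname{Im}t=\pm2$ shows that $\sup_xe^{2|x|}|f_\theta(x)-f_0(x)|\to0$ as $\theta\to0$. Since $e^{-|s|}\le\ell(x-s)/\ell(x)\le e^{|s|}$, the function $\ell*f_\theta$ is positive, and so a density, for small $\theta\neq0$.

The laws with densities $\ell*f_0$ and $\ell*f_\theta$ are centered, distinct and have exponential tails. They give the residuals the same law, because $\sum b_j^3=0$. By Theorem 3, the sub-Gaussian condition in Theorem 2(b) cannot be replaced by a finite exponential moment.

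**Example 3** *(Regularity cannot be dropped).* Let the model contain an intercept and indicators of the first $\lfloor\gamma n\rfloor$ subjects, where $0<\gamma<1/2$, and let $\mathbf x_{new}=\bar{\mathbf x}$. Suppose a box attains the oracle at the normal law.

Add $n^2$ to each normal error independently with probability $1/n$. With probability tending to $\gamma/e$, exactly one error is shifted and it belongs to a subject with an indicator. The data are then normal data with a different $\beta$, while $y_{new}-\bar y\to-\infty$. On this event $Q^-(y_{new})\to0$ in probability, so the box is not valid at levels below $\gamma/e$.

## 5. Conclusion

Under a fixed design, finite-sample validity does not require a consistent fit, and it can be combined with homeostasis. For regular designs and continuous sub-Gaussian errors, it has no asymptotic cost relative to the least squares oracle unless the model nearly contains pair effects and the error law is not rigid.

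We have given no convergence rates and no practical algorithm. Theorem 4 also treats equivalent designs together, so it does not decide an individual sequence for which $\Delta$ is positive but tends to zero.

## Appendix. Proofs

Let $W$ be the $L^2$ Wasserstein distance. Suppose $b\perp\mathbf 1$, $\|b\|\le1$, and $\xi$ has iid coordinates from $G$. The law of $b^T\xi$ is unchanged when $G$ is translated. Coupling coordinate by coordinate shows that

$$\text{the law of }b^T\xi\text{ is a 1-Lipschitz function of }G\text{ in the distance }W.\tag{6}$$

In particular, $|\Phi(G)_{ik}-\Phi(G')_{ik}|\le k\,W(G,G')$.

### A.1. Proof of Theorem 1

**Lemma 1.** *Let $a\in\mathbb R^N$ satisfy $\sum a_j=0$, $\|a\|^2=N$ and $\|a\|_\infty\le\lambda\sqrt N$, where $\lambda\le1$. Let $\zeta$ be a uniform random permutation of $a$, and let $\xi$ have iid coordinates from the empirical law $G_a$ of $a$.*

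*(a) For a unit vector $u\perp\mathbf 1$, the laws of $u^T\zeta$ and $u^T\xi$ are within $4\sqrt\lambda$ in $W$.*

*(b) If the functions $g_i:\mathbb R\to\mathbb C$ have $L$-Lipschitz derivatives and $|g_i'(0)|\le L$, then*

$$\mathbb E\Big|\frac1N\sum_i\big\{g_i((P\zeta)_i)-\mathbb Eg_i((P\xi)_i)\big\}\Big|\le10L\sqrt\lambda .$$

*Proof.* Put $M=\lambda\sqrt N$ and sort $a$ increasingly. Following [8], take iid uniform variables $U_j$ on $(0,1)$ with ranks $R_j$, and set $\xi_j=a_{\lceil NU_j\rceil}$ and $\zeta_j=a_{R_j}$. The two vectors are similarly ordered, and $(x-y)^2\le2\big|x|x|-y|y|\big|$. Hence, with $\hat G$ the empirical distribution function of $\xi$,

$$\frac1N\|\xi-\zeta\|^2\le4\int_{-M}^M|x|\,|\hat G(x)-G_a(x)|\,dx .$$

Chebyshev's inequality gives $G_a(x)(1-G_a(x))\le x^{-2}$, so $\mathbb E|\hat G(x)-G_a(x)|\le1/(|x|\sqrt N)$. Thus $\mathbb E\|\xi-\zeta\|^2\le8\lambda N$. As $\xi-\zeta$ is exchangeable,

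$$\mathbb E\{u^T(\xi-\zeta)\}^2\le\frac{\mathbb E\|\xi-\zeta\|^2}{N-1}\le16\lambda .$$

This proves (a).

For (b), put $A(x)=N^{-1}\sum_ig_i((Px)_i)$. Since $|g_i'(x)|\le L(1+|x|)$, the Cauchy–Schwarz inequality gives $\mathbb E|A(\zeta)-A(\xi)|\le2L\sqrt{8\lambda}$.

Let $v_i=g_i'((P\xi)_i)$, so that $\mathbb E\|v\|^2\le4L^2N$. Resampling $\xi_j$ changes it by an amount $D_j$ with $D_j^2\le4M^2$ and $\mathbb ED_j^4\le8M^2$. It changes $NA(\xi)$ by $D_j(Pv)_j$ plus a remainder of modulus at most $LD_j^2/2$. By the Efron–Stein inequality,

$$\operatorname{var}A(\xi)\le N^{-2}\big(4M^2\,\mathbb E\|v\|^2+2NL^2M^2\big)\le18L^2\lambda^2 .$$

Finally, $2\sqrt8+\sqrt{18}<10$. ∎

*Proof of Theorem 1.* Condition on the multiset of the $N$ errors. The centered error vector is then a uniform permutation $\zeta$ of a fixed vector $a$. If $a=0$, the box is trivial. Otherwise, by scale invariance, assume $\|a\|^2=N$.

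We always have $Q^-\ge\min(1,\eta)$ and $1-Q^+\ge\min(1,\eta)$. So only levels $\alpha\ge\eta$ need attention.

*Case 1: $\|a\|_\infty>\lambda\sqrt N$.* Let $a_1$ have the largest modulus, and condition on its position $i$, which is uniform. Then $r_i$ has mean $P_{ii}a_1N/(N-1)$. Since $\sum_{j\ne i}P_{ij}^2\le1/4$, its variance is at most $N/\{4(N-2)\}$.

Passing Step 1 requires $|r_i|<\lambda\sqrt N/(2K)$. If $P_{ii}\ge1/K$, Chebyshev's inequality bounds the probability of this by $K^2/\{(N-2)\lambda^2\}$. So the box is nontrivial with probability at most $\eta\le\alpha$.

*Case 2: $\|a\|_\infty\le\lambda\sqrt N$.* Apply Lemma 1(b) to $x^2$ and to $(|x|-\kappa K)_+^2$, with $L=2$. For each $G'\in\mathcal G$, apply it also to

$$g_i(x)=\sum_{k\le K}2^{-k}e^{\mathrm it_kx}\,\overline{\Phi(G')_{ik}},$$

with $L=6$. The expected deviations sum to at most $100|\mathcal G|\sqrt\lambda=\kappa^2/K^3$. So there is an event $E$ of probability at least $1-1/K$ on which every deviation is at most $\kappa^2/K^2$. We work on $E$.

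The first deviation gives $|\hat\sigma-1|\le\kappa/K^2$ and $N^{-1/2}\|z-r\|\le\kappa/K^2$.

Next use Jensen's inequality twice, first with $\mathbb E[(P\xi)_i\mid\xi_i]=P_{ii}\xi_i$ and then with $N^{-1}\sum P_{ii}=\kappa$. This gives

$$\kappa^2\,\mathbb E(|\xi_1|-K)_+^2\le\frac1N\sum_i\mathbb E(|(P\xi)_i|-\kappa K)_+^2\le T(r)^2+\frac{\kappa^2}{K^2}.$$

So clipping $G_a$ to $[-K,K]$ moves it by at most $T(z)/\kappa+2/K$ in $W$. Making its quantile function constant on $K^4$ equal intervals costs at most $2/K$, and rounding costs at most $1/K$. Hence some $G^*\in\mathcal G$ satisfies

$$W(G^*,G_a)\le\rho .\tag{7}$$

It follows that $|\mathrm{sd}(G^*)-1|\le\rho$. By (6) and the remaining deviations,

$$|\langle Z-\Phi(G^*),\Phi(G')\rangle|\le\frac2{K^2}+\frac1{K^2}+2\rho\le3\rho\qquad(G'\in\mathcal G).$$

Thus $G^*\in\mathcal C$.

Let $J$ be the permutation law of $U=u^T\zeta$, and note that $t(y_{new})=U/\hat\sigma$. Rescale $J$ by the observed number $1/\hat\sigma$. By Lemma 1(a), (6) and (7), its $W$-distance from $S_{G^*}$ is at most

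$$|\hat\sigma^{-1}-1|\sqrt{N/(N-1)}+4\sqrt\lambda+\rho+1/K\le2\rho .$$

The two laws can therefore be coupled to differ by $h$ or more with probability at most $(2\rho)^2/h^2=h$. So on $E$, whether or not Step 1 returns the trivial box,

$$Q^-(y_{new})\ge\min\{1,\,J((-\infty,U])+\eta\},\qquad 1-Q^+(y_{new})\ge\min\{1,\,J([U,\infty))+\eta\}.$$

Both tail probabilities of $J$ are valid p-values. Each probability in Definition 1 is thus at most $1/K+(\alpha-\eta)\le\alpha$. ∎

### A.2. An inverse theorem for projections

Consider vectors $b^n$ of norm at most one. List their coordinates by decreasing modulus and pad with zeros. If every listed coordinate converges, we call the limit $(b_j)$ the *profile* of the sequence. Profiles always exist along a subsequence.

A number $x\ne0$ occurs in the profile as many times as there are coordinates converging to $x$. A perturbation of vanishing norm does not change these multiplicities. A profile is *balanced* if every $x\neq0$ occurs as often as $-x$.

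**Lemma 2.** *Let $P$ be $n\times n$ orthogonal projections with $\liminf\Delta>0$, and let $A_n\subset\{1,\dots,n\}$ satisfy $|A_n|/n\to1$. Then, along a subsequence, some rows $i_n\in A_n$ have an unbalanced profile.*

*Proof.* Suppose instead that all such profiles are balanced. Put $v_i=Pe_i$, so that $v_i^Tv_j=P_{ij}$.

*A greedy matching.* Repeatedly match two unmatched indices $i,j$, possibly equal, that minimize $\|v_i+v_j\|$. This gives an involution $\tau$. Put $d_i=\|v_i+v_{\tau(i)}\|$. Considering whichever of $i,j$ was matched first, we get

$$\|v_i+v_j\|\ge\min(d_i,d_j)\quad\text{for all }i,j.\tag{8}$$

In particular $P_{ii}\ge d_i^2/4$.

Along a subsequence, the empirical law of the $d_i$ converges to a law $\mu$ on $[0,2]$ with $\int x^2d\mu\ge\liminf\Delta>0$. Fix $\delta,c>0$ with $\mu((\delta,2])>c$. Fix integers $m>16/\delta^2$ and $m'>16m/\delta^2$, and put $L=mm'$.

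*A starting point.* Join $i$ and $j$ by an edge if $|P_{ij}|\ge\delta^2/8$. Degrees are at most $64/\delta^4$, so balls of radius $L$ have at most $M$ vertices, with $M$ independent of $n$.

Choose $\delta'\in(0,\delta)$ with $\mu((0,\delta'])<c/M$. Choose $\varepsilon_n\to0$ so slowly that $J_n=\{j:d_j\le\varepsilon_n\}$ satisfies $\liminf|J_n|/n\ge\mu(\{0\})$. Then

$$\limsup n^{-1}\#\{i:\varepsilon_n<d_i\le\delta'\}<c/M .$$

Since $\sum_i\sum_{j\in J_n}(P_{ij}+P_{i\tau(j)})^2\le n\varepsilon_n^2$, all but $o(n)$ rows satisfy

$$\sum_{j\in J_n}(P_{ij}+P_{i\tau(j)})^2\le\varepsilon_n.\tag{9}$$

Call $i$ *bad* if (9) fails, or $i\notin A_n$, or $\varepsilon_n<d_i\le\delta'$. For large $n$ there are fewer than $cn/M$ bad indices, and more than $cn$ indices with $d_i>\delta$. So we can choose $i_0$ with $d_{i_0}>\delta$ and no bad index within distance $L$.

*A chain.* We pass to subsequences finitely many times so that the limits below exist. Suppose $l<L$ and that $i_l$ lies within distance $l$ of $i_0$, with $d_{i_l}>\delta'$ and $P_{i_li_l}\to\theta_l\ge\delta^2/4$. This holds for $l=0$.

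Row $i_l$ has a balanced profile. The set $J_n$ is $\tau$-invariant, so by (9) the restriction of the row to $J_n$ has a balanced profile too. Hence so does its restriction to the complement of $J_n$.

That complement contains $i_l$. It therefore contains an index $i_{l+1}$ with $P_{i_li_{l+1}}\to-\theta_l$. This index is adjacent to $i_l$, so it is not bad, and thus $d_{i_{l+1}}>\delta'$. Let $\theta_{l+1}=\lim P_{i_{l+1}i_{l+1}}$. By (8),

$$\lim\|v_{i_l}+v_{i_{l+1}}\|^2=\theta_{l+1}-\theta_l\ge\delta'^2>0 .\tag{10}$$

We obtain $\theta_0<\dots<\theta_L\le1$. In particular, $i_0,\dots,i_L$ are distinct for large $n$.

*The contradiction.* Some $l\le L-m$ has $\theta_{l+m}-\theta_l\le1/m'$. For $1\le q\le m$, (10) and the Cauchy–Schwarz inequality give

$$\limsup\|(-1)^qv_{i_{l+q}}-v_{i_l}\|\le\sqrt{m/m'}<\delta/4\le\sqrt{\theta_l}/2 .$$

Hence $\liminf|P_{i_li_{l+q}}|\ge\theta_l/2$. Since $\sum_jP_{ij}^2=P_{ii}$, we get $\theta_l\ge m\theta_l^2/4$. So $m\le16/\delta^2$, contrary to the choice of $m$. ∎

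### A.3. Proofs of Theorem 2 and Proposition 1

By scaling, assume that $F$ has variance one. In both results $F$ has a finite moment of some order $q>2$.

We use a standard fact. Suppose $b^n\perp\mathbf 1$ has profile $(b_j)$ and $\|b^n\|^2\to\sum b_j^2+v$. Suppose $G_n\to G$ in $W$, where $G$ is centered with variance one. Then the linear form with coefficients $b^n$ and iid variables from $G_n$ converges in law to

$$\sum_jb_j\xi_j+\sqrt v\,Z_0,\tag{11}$$

where the $\xi_j$ are iid from $G$ and $Z_0$ is an independent standard normal. To see this, replace $G_n$ by $G$ using (6), split off a slowly growing number of the largest coordinates, and apply Lindeberg's theorem to the rest.

*Step 1: the confidence set fits the residual laws.* Regularity gives $\liminf\kappa>0$. Hence $\lambda=N^{-o(1)}$ and $\eta\to0$. The Marcinkiewicz–Zygmund inequality bounds $\mathbb E|r_i|^q$ uniformly. So $\|r\|_\infty$ and $\|\epsilon\|_\infty$ are $O_p(N^{1/q})$, and $T(r)\to0$ in probability.

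By the law of large numbers, the sample variance of the errors tends to one and $W(G_a,F)\to0$. Thus, with probability tending to one, Case 2 of Section A.1 applies, $E$ occurs, the outlier check is passed and $G^*\in\mathcal C$. Moreover $\hat\sigma\to1$, $\rho\to0$ and $W(G^*,F)\to0$ in probability.

For $G\in\mathcal C$, the constraints defining $\mathcal C$, with $G'=G$ and $G'=G^*$, give $\|\Phi(G)-\Phi(G^*)\|^2\le12\rho$. Therefore

$$\max_{G\in\mathcal C}\big\{\|\Phi(G)-\Phi(F)\|+|\mathrm{sd}(G)-1|\big\}\to0\quad\text{in probability.}\tag{12}$$

*Step 2: compactness.* Let $G_n$ be nonrandom centered laws for which the expression in braces tends to zero along some subsequence. By Markov's inequality there are sets $A_n$ with $|A_n|/n\to1$ such that, for each $k$,

$$\max_{i\in A_n}|\Phi(G_n)_{ik}-\Phi(F)_{ik}|\to0.$$

The characteristic functions involved are uniformly Lipschitz and the $t_k$ are dense. So for rows $i_n\in A_n$, the forms $(P\xi)_{i_n}$ have the same weak limits under $G_n$ as under $F$.

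By regularity, choose such rows with $P_{i_ni_n}$ bounded below. Along a subsequence, the form under $F$ has a limit (11), whose variance is $\lim P_{i_ni_n}$. Under $G_n$ the form has the same weak limit and the same limiting variance, so its square is uniformly integrable.

The variable $P_{i_ni_n}\xi_{i_n}$ is a conditional expectation of this form. Hence the laws $G_n$ are uniformly square integrable. Along a further subsequence, $G_n\to G$ in $W$, with $G$ centered and of variance one.

Apply (11) to both laws and cancel the Gaussian factor. For every profile $(b_j)$ of rows in $A_n$ along this subsequence, we get

$$\prod_j\varphi_G(b_jt)=\prod_j\varphi_F(b_jt)\qquad(t\in\mathbb R).\tag{13}$$

*Step 3: identification for sub-Gaussian $F$.* By regularity, (13) holds for some profile with $b_1\ne0$. Jensen's inequality gives

$$\mathbb Ee^{sb_1\xi_1}\le\mathbb Ee^{s\sum b_j\xi_j}=\mathbb Ee^{s\sum b_j\epsilon_j}\le e^{Cs^2},$$

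so $G$ is sub-Gaussian. The cumulant generating functions $\Lambda_F$ and $\Lambda_G$ are therefore real analytic on $\mathbb R$, and both lie between $0$ and $C's^2$. Writing $c_k$ for cumulants, (13) gives

$$\{c_k(G)-c_k(F)\}\sum_jb_j^k=0\qquad(k\ge2).$$

All even cumulants agree. So the symmetrizations of $F$ and $G$ agree, and $G\in\mathcal O(F)$.

If $\liminf\Delta>0$, Lemma 2 lets us take the profile to be unbalanced. Let $x$ be the largest positive number whose multiplicity differs from that of $-x$. As $k\to\infty$ through odd values, $x^{-k}\sum_jb_j^k$ tends to a nonzero integer. So all but finitely many cumulants agree, and $\Lambda_G-\Lambda_F$ is a polynomial on $\mathbb R$. This polynomial is bounded in modulus by $C's^2$ and has no terms of degree below three. It is therefore zero, and $G=F$.

*Step 4: identification for Proposition 1.* Here a positive fraction of the rows have $P_{ii}\ge1/2+c$, for some $c>0$. So (13) holds for a profile with $\sum_{j\ge2}b_j^2\le b_1(1-b_1)<b_1^2$. Rescale so that $b_1=1$, and choose $\theta\in(0,1)$ with $\sum_{j\ge2}b_j^2\le\theta^2$.

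On a small interval around zero, $g=\log\varphi_G-\log\varphi_F$ satisfies $g(t)=-\sum_{j\ge2}g(b_jt)$. The supremum of $|g(t)|/t^2$ on this interval is finite, and it is at most $\theta^2$ times itself. So $\varphi_G=\varphi_F$ near zero.

If they agree on $[-s,s]$, then for $|t|\le s/\theta$,

$$\{\varphi_G(t)-\varphi_F(t)\}\prod_{j\ge2}\varphi_F(b_jt)=0 .$$

The product converges absolutely, and on a bounded interval only finitely many factors can vanish. Its zero set is thus nowhere dense. By continuity, the two characteristic functions agree on $[-s/\theta,s/\theta]$. Iterating gives $G=F$.

*Step 5: from laws to boxes.* Let $\mathcal S=\mathcal O(F)$ for Theorem 2(a), and $\mathcal S=\{F\}$ otherwise. By (12) and Steps 2–4, the centered members of $\mathcal C$ are uniformly within $o_p(1)$ of $\mathcal S$ in $W$.

For $G\in\mathcal O(F)$, the difference $\xi_1-\xi_2$ has the law of $\epsilon_1-\epsilon_2$, and $\xi_1=\mathbb E[\xi_1-\xi_2\mid\xi_1]$. So $\mathcal S$ is a $W$-compact set of continuous laws with variance one.

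Consider the distribution functions of $u^T\xi$, for unit vectors $u\perp\mathbf 1$ and $G\in\mathcal S$. By (11), every sequence of them has a subsequence converging to a continuous distribution function, and so converging uniformly. The family is therefore tight and uniformly equicontinuous.

By (6), each $S_G$ with $G\in\mathcal C$ is within $o_p(1)$, in supremum norm, of a member of this family with the same $u$. Since $h,\eta\to0$ and $\hat\sigma\to1$, the box lies within $o_p(1)$ of the envelope of $\{\Gamma_G:G\in\mathcal S\}$. The error is uniform in $y$, $\mathbf x_{new}$ and $\beta$. ∎

### A.4. Proofs of Theorems 3 and 4

*Proof of Theorem 3.* If $\Delta=0$, then $P=P(I-\Pi)/2$ for the matrix $\Pi$ of some involution. So $P\epsilon$ depends only on differences within disjoint pairs, whose law is the same for all $G\in\mathcal O(F)$.

Suppose the conclusion of (a) fails, and restrict to those $n$ at which the residual laws agree. Draw $\mathbf X\beta=Lg$, where $g$ is standard normal on the column space of $\mathbf X$. The data are equivalent to $(P\epsilon,\ Lg+(I-P)\epsilon)$. For fixed $n$, the total variation distance between this pair and $(P\epsilon,Lg)$ tends to zero as $L\to\infty$. So for large $L=L_n$, the laws of the data under $F$ and $G$ are within $1/n$.

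Hence $Q^-(\bar y+t)\le c$ with probability tending to one under $G$ as well. Under $G$, we also have $\mathbb P(y_{new}\le\bar y+t)\to G(t)$. Monotonicity gives

$$\liminf\mathbb P\{Q^-(y_{new})\le c\}\ge G(t)>c.$$

This contradicts validity averaged over $\beta$. The proof of (b) is symmetric.

If $G\ne F$, equality of the means gives $t$ and $c$ with $F(t)<c<G(t)$. Since $\Gamma_F(\bar y+t)\to F(t)$, attaining the oracle would contradict (a). ∎

*Proof of Theorem 4.* Equivalence preserves regularity, and it changes $\sqrt\Delta$ by at most $2\|P-P'\|_{\rm Fr}/\sqrt n=o(1)$. So Theorem 2 gives (iii)⇒(ii), and Theorem 1 gives (ii)⇒(i).

Suppose (iii) fails, and take a subsequence with $\Delta\to0$. Put $A=(I-\Pi)/2$ for an optimal involution. Then $\|P-PA\|_{\rm Fr}=\frac12\sqrt{n\Delta}$, so $\|P-APA\|_{\rm Fr}\le\sqrt{n\Delta}$.

Let $P'$ project onto the eigenspaces of $APA$ with eigenvalues above $1/2$. It is a nearest orthogonal projection to $APA$ in Frobenius norm, so $\|P-P'\|_{\rm Fr}\le2\sqrt{n\Delta}$. Its range lies in that of $A$, and by regularity it is nonzero for large $n$. Hence $P'\mathbf 1=0$, and $P'$ is the residual projection of a design with an intercept and pairing distance zero.

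Use $P'$ on the subsequence and $P$ elsewhere. As $F$ is not rigid, Theorem 3 shows that (i) fails. ∎

### A.5. Proof of Proposition 2

Under (1), the scores $V_i$, $i\in I$, and $V(\mathbf x_{new},y_{new})$ are exchangeable given $I$ and the other subjects. So the two fractions in (5) form a valid box. Under (2), the box (3) is valid. The box (5) contains both, which proves the first claim.

For the second, it suffices to show that both fractions equal $\Gamma_F(y)+o_p(1)$ uniformly in $y$.

*The reduced design.* The expected sum of the squared off-diagonal entries of $P_{II}$ is at most $m^2/(n-1)\to0$. So with probability tending to one $P_{II}$ is invertible, and $P_{II}^{-1}$ is within $o_p(1)$ of $\operatorname{diag}(1/P_{ii})$ in operator norm.

The design without $I$ then has full rank. Its residual projection, padded with zeros, is $P-P_{\cdot I}P_{II}^{-1}P_{I\cdot}$. This differs from $P$ by a projection of rank $m=o(n)$, so the reduced design inherits the hypotheses. By Step 5 of Section A.3, $V(\mathbf x,y)$ is within $o_p(1)$ of the oracle for the reduced data, uniformly in $(\mathbf x,y)$.

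*The new subject.* Its reduced weight vector is $w'=w-P_{\cdot I}P_{II}^{-1}w_I$. Since $\mathbb E\|w_I\|^2\le(m/n)\|w\|^2$, both $\|w'-w\|$ and $(w'-w)^T\epsilon$ are $o_p(\|w\|)$. Equicontinuity gives $V(\mathbf x_{new},y)=\Gamma_F(y)+o_p(1)$, uniformly in $y$.

*The calibration subjects.* Their prediction errors are the coordinates of $P_{II}^{-1}r_I$. The coefficient vectors of these linear forms are uniformly within $o_p(1)$ of those of $r_i/P_{ii}$. Hence $m^{-1}\sum_{i\in I}|V_i-U_i|=o_p(1)$, where $U_i$ is the probability integral transform of $r_i$.

Fix $s\in(0,1)$. The event $U_i\le s$ has the form $r_i\le q_i$. Bound its indicator above and below by smooth step functions $g_i$ of a fixed small width. By equicontinuity, their expectations are uniformly close to $s$. Lemma 1(b), together with (6) and the convergence of $G_a$ and of the sample variance of the errors, gives

$$\frac1n\sum_i\{g_i(r_i)-\mathbb Eg_i(r_i)\}=o_p(1).$$

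So the empirical law of $U_1,\dots,U_n$ tends to the uniform law. The set $I$ is an independent simple random sample with $m\to\infty$, so the same holds for the $V_i$, $i\in I$. Both fractions in (5) therefore equal $V(\mathbf x_{new},y)+o_p(1)$, uniformly in $y$. ∎
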